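# Sharp tail conditions for group-bridge quantile regression with more covariates than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression is often chosen for quantitative traits because it needs no moment condition on the response. The Het-QR method fits several quantiles jointly under a square-root group penalty. We show that its global minimizer loses this robustness when the number of covariates $p$ exceeds a multiple of the sample size $n$. An explicit function of the ordered residuals gives, up to constants, the penalty level below which the minimizer is inconsistent. For polynomially many covariates and the best possible tuning, we obtain three necessary and sufficient conditions on the tail $\Pr(|Y|>y)$. Consistency holds exactly when it is $o\{(y\log y)^{-1/3}\}$. Root-$n$ consistency holds exactly when it is $O\{(y\log y)^{-1/2}\}$. The rate $\sqrt{\log p/n}$ holds in the presence of weak effects exactly when it is $O(y^{-2/3})$. The local solution computed from a LASSO start needs none of these conditions.

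## 1. Introduction

Molecular traits often contain a few extreme measurements. Quantile regression (Koenker and Bassett, 1978) suits such data, because moving an observation further from the fitted hyperplane does not change the fit.

He et al. (2016) proposed Het-QR for the situation where a covariate may affect some quantiles and not others. It combines the check losses at several levels with the group bridge penalty of Huang et al. (2009). Their theory concerns a local minimizer when $p=o(n^{1/2})$. They also ran the method with $p>n$ and left the theory for that case open.

The form of this objective raises a question. The loss from an outlier grows linearly in its size, while the penalty for fitting it grows like a square root. When $p>n$, the irrelevant covariates can fit an outlier without disturbing any other observation. How heavy a tail can the minimizer then tolerate?

Related theory falls into two classes. The first treats convex penalties or local solutions, and needs no moments of the response. Belloni and Chernozhukov (2011) studied the LASSO penalty. Wang et al. (2012) and Wang and He (2024) studied local minimizers under folded concave penalties. Fan et al. (2014) and Tan et al. (2022) analyzed reweighted algorithms. Alfons et al. (2013) showed that the LAD-LASSO can break down, but through leverage points, which bounded covariates exclude.

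The second class treats global minimizers of nonconvex criteria. Zhang and Zhang (2012) and Hu et al. (2017) considered least squares. Chen and Lee (2023) considered $\ell_0$ quantile regression with bounded coefficients. These results give sufficient conditions for accuracy. Birgé and Massart (2007) identified minimal penalties for Gaussian model selection. To our knowledge, no earlier result identifies a tail condition that is necessary for a bridge-penalized quantile estimator.

We find the critical penalty level for Het-QR up to constants, including its logarithmic factors. From it we obtain matching error bounds and the three tail conditions in the abstract. The lower bound uses the geometry of random polytopes (Litvak et al., 2005). The resulting representation lemma is a version, for bounded covariates, of the quotient properties used in compressed sensing by DeVore et al. (2009) and Saab and Yılmaz (2010).

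Section 2 describes the method. Section 3 gives the finite-sample results, and Section 4 derives the tail conditions. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Method

### 2.1 Data and Model

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, where $Z\in\mathbb R^p$, and put $U=(1,Z^{\rm T})^{\rm T}$. For fixed levels $0<\tau_1<\dots<\tau_M<1$, assume
$$Q_{\tau_m}(Y\mid Z)=U^{\rm T}\theta_m^*,\qquad m=1,\dots,M. \tag{1}$$

For an array $\theta=(\theta_{mj})$, the index $j=0$ refers to the intercepts. The norms $\|\theta\|_1$ and $\|\theta\|_2$ are taken over all entries. For $S\subset\{1,\dots,p\}$, define
$$|\theta|_j=\sum_{m=1}^M|\theta_{mj}|,\qquad \Omega_S(\theta)=\sum_{j\in S}|\theta|_j^{1/2},\qquad \Omega=\Omega_{\{1,\dots,p\}}.$$
With $\rho_m(u)=u\{\tau_m-I(u<0)\}$, the Het-QR objective is
$$L_n(\theta)=\sum_{m=1}^M\sum_{i=1}^n\rho_m(Y_i-U_i^{\rm T}\theta_m)+n\lambda\,\Omega(\theta). \tag{2}$$
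The penalty weights equal one, as in the first stage of the procedure that He et al. use for $p>n$. The function $L_n$ is continuous and coercive, so it has a global minimizer. We write $\hat\theta$ for any global minimizer.

Let $J=\{j\ge1:|\theta^*|_j>0\}$, $k=|J|$ and $b_j=|\theta^*|_j$. A covariate in $J$ may be active at any nonempty subset of the levels. We say that $\theta$ selects covariate $j$ if $|\theta|_j>0$.

### 2.2 Implementation

Put $a_n=\{\log(pn)/n\}^{1/2}$. The following is the alternating algorithm of He et al., with its auxiliary variables eliminated and a starting point specified.

**Step 1.** Minimize the check loss plus $nC_La_n\sum_{j\ge1}|\theta|_j$, where $C_L$ is a sufficiently large constant. Set to zero every group with $|\theta|_j\le a_n$, and call the result $\theta^{(0)}$.

**Step 2.** Given $\theta^{(s)}$, keep its zero groups at zero. Obtain $\theta^{(s+1)}$ by minimizing the check loss plus
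$$\frac{n\lambda}{2}\sum_{j\ge1:\,|\theta^{(s)}|_j>0}|\theta|_j\big/|\theta^{(s)}|_j^{1/2}.$$

**Step 3.** Repeat Step 2.

## 3. Theoretical Properties

Define
$$\ell=\log(e+p/n),\qquad N=n/\ell,\qquad \phi(r)=\min\{r,\sqrt{r\ell}\}.$$
Let $\epsilon_{mi}=Y_i-U_i^{\rm T}\theta^*_m$ and $e_i=\max_m|\epsilon_{mi}|$, and order these as $e_{(1)}\ge\dots\ge e_{(n)}$. The critical penalty level is
$$\Lambda_n=\Big\{\frac{\ell}{n^3}\max_{1\le r\le n} r\,\phi(r)\,e_{(r)}\Big\}^{1/2}. \tag{3}$$
The bias caused by the penalty is measured by
$$H(\lambda)=\sum_{j\in J}\min\{b_j^2,\lambda^2/b_j\}\le k\lambda^{4/3}.$$

We use the following conditions, in which $\kappa\ge1$ is a constant.

**(C1)** $|Z_j|\le1$ and $EZ_j=0$ for all $j$. For all $v\in\mathbb R^p$, $E(Z^{\rm T}v)^2\ge\|v\|_2^2/\kappa$ and $E\exp(Z^{\rm T}v)\le\exp(\kappa\|v\|_2^2)$.

**(C2)** The conditional density of $Y$ given $Z$ is at most $\kappa$. It is at least $1/\kappa$ within distance $1/\kappa$ of each quantile in (1).

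**(C3)** $k\ge1$ and $(k+\log n)\log(pn)\le c_0n$.

**(C4)** $p\ge C_0n$, and at least half of the covariates are mutually independent.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and the quantile levels, and may change between occurrences. The constant $c_0$ is sufficiently small and $C_0$ is sufficiently large, with the same dependence.

Centered genotypes at unlinked common variants satisfy (C1) after scaling. Condition (C2) does not restrict the tails. Condition (C4) is used only for lower bounds. Each of Theorems 1–4 holds on an event of probability at least $1-C/n$ that does not depend on $\lambda$, so data-dependent tuning is covered.

**Theorem 1.** *Under (C1)–(C3), if $C\max\{a_n^{3/2},\Lambda_n\}\le\lambda\le ck^{-3/4}$, then every global minimizer satisfies*
$$\|\hat\theta-\theta^*\|_2^2\le C\{ka_n^2+H(\lambda)\}.$$
*The term $\Lambda_n$ can be omitted from the hypothesis if $p\le cn$, or if (2) is minimized only over arrays that select at most $cN$ covariates.*

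Theorem 1 allows $p$ to be far larger than $n$. When $\Lambda_n\le Ca_n^{3/2}$, it gives the usual squared error $k\log(pn)/n$. The next result shows that the condition involving $\Lambda_n$ is necessary.

**Theorem 2.** *Under (C1)–(C4), if $0<\lambda\le c\Lambda_n$, then every global minimizer selects more than $cN$ covariates and satisfies*
$$\|\hat\theta-\theta^*\|_2\ge cN^{3/2}\Lambda_n^2.$$
*Moreover, $N^{3/2}\Lambda_n^2\ge c$.*

The proof of the displayed bound uses only properties of the design, so that bound holds for an arbitrary response vector. In particular, one residual larger than $Cn^3\lambda^2/\ell$ triggers it. For every fixed $\lambda$, changing a single response can drive the estimator to infinity.

A larger penalty prevents this failure but biases the true effects. The two errors cannot both be avoided.

**Theorem 3.** *Under (C1)–(C4), for every $\lambda>0$, every global minimizer satisfies*
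$$\|\hat\theta-\theta^*\|_2^2\ge c\min\{1,H(\Lambda_n)\}-Cka_n^2.$$

Suppose $k\Lambda_n^{4/3}\le c$. Theorems 1 and 3 then show that the smallest squared error over all tunings has order $H(\Lambda_n)$, up to an additive term of order $ka_n^2$.

**Theorem 4.** *Under (C1)–(C3), if $Ca_n^{3/2}\le\lambda\le ck^{-3/4}$, then all iterates of the algorithm in Section 2.2 satisfy*
$$\|\theta^{(s)}-\theta^*\|_2^2\le Ck\lambda^{4/3}.$$

Theorem 4 is in the spirit of the results for reweighted algorithms cited in Section 1, and it does not involve $\Lambda_n$. When $Ca_n^{3/2}\le\lambda\le c\min\{\Lambda_n,k^{-3/4}\}$, the algorithm obeys this bound while every global minimizer fails.

## 4. Heavy-Tailed Traits

Fix a law of $(Y,Z_1,\dots,Z_k)$ that satisfies (1), (C1) and (C2), with all $k\ge1$ covariates active. Append further covariates that are independent of these variables and of each other. Assume that they are centered, bounded by one, and have variances bounded away from zero. Let $p=\lfloor n^\nu\rfloor$ with $\nu>1$ fixed. Then (C1)–(C4) hold for large $n$.

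Let $\mathcal E_n$ be the infimum of $\|\hat\theta-\theta^*\|_2$ over all $\lambda>0$ and all global minimizers. No tuning rule can achieve an error below $\mathcal E_n$.

**Theorem 5.** *In this setting the following hold, with the tail conditions taken as $y\to\infty$.*

*(a) $\mathcal E_n\to0$ in probability if and only if $\Pr(|Y|>y)=o\{(y\log y)^{-1/3}\}$.*

*(b) $\mathcal E_n=O_p(n^{-1/2})$ if and only if $\Pr(|Y|>y)=O\{(y\log y)^{-1/2}\}$.*

*(c) Add a further effect by replacing $Y$ with $Y+\beta_nZ_{k+1}$. Then $\mathcal E_n=O_p(\sqrt{\log p/n})$ for every sequence $\beta_n$ if and only if the original response satisfies $\Pr(|Y|>y)=O(y^{-2/3})$.*

*When the condition in (a) or (b) holds, the stated rate is attained by every global minimizer at $\lambda=C\Lambda_n+n^{-1/2}$. These minimizers select exactly $J$ with probability tending to one.*

Cauchy errors satisfy all three conditions. For Lévy errors, whose tail has order $y^{-1/2}$, the best-tuned estimator is consistent but not root-$n$ consistent.

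More generally, suppose $\Pr(|Y|>y)\asymp y^{-\alpha}$. The order-statistic bounds in the proof of Theorem 5 show that, up to logarithms, $\Lambda_n$ has order $n^{-3/4}$ for $\alpha\ge2/3$ and $n^{1/(2\alpha)-3/2}$ for $\alpha<2/3$. Theorems 1 and 3 then give Table 1.

**Table 1.** Order of $\mathcal E_n$, up to logarithmic factors.

| Tail index | Fixed effects | Least favorable weak effect |
|---|---|---|
| $\alpha\ge2/3$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/2\le\alpha<2/3$ | $n^{-1/2}$ | $n^{1/(3\alpha)-1}$ |
| $1/3<\alpha<1/2$ | $n^{1/(2\alpha)-3/2}$ | $n^{1/(3\alpha)-1}$ |
| $\alpha\le1/3$ | inconsistent | inconsistent |

## 5. Discussion

For $p\le cn$, the global minimizer of Het-QR is accurate without any tail condition. For $p\ge C_0n$, under the independence in (C4), its accuracy is governed by $\Lambda_n$. A search that lowers the objective further can therefore make the estimate much worse. Theorems 1 and 4 give two safeguards: cap the model size, or use the local solution from a LASSO start.

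The results concern unit weights and a fixed number of levels. Theorem 5 selects covariates, and does not address selection of levels within a covariate, for which He et al. use an adaptively weighted second stage. Because $\Lambda_n$ involves the true residuals, the tuning in Theorem 5 describes what is attainable and is not a practical rule. We have not determined the exact constant in the threshold.

## Appendix

### Notation and lemmas

We may assume that $n$ is large. By (C3), $k\le c_0N$, $\log n\le c_0N$ and $ka_n^2\le c_0$. Let $\mathbf U$ and $\mathbf Z$ have rows $U_i^{\rm T}$ and $Z_i^{\rm T}$. For $\delta=\theta-\theta^*$, put
$$D_m(v)=\frac1n\sum_i\{\rho_m(\epsilon_{mi}-U_i^{\rm T}v)-\rho_m(\epsilon_{mi})\},\qquad D(\delta)=\sum_mD_m(\delta_m),$$
$$\Delta(\delta)=\{L_n(\theta^*+\delta)-L_n(\theta^*)\}/n,\qquad \mathcal K=\{u\in\mathbb R^n:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt\ell\}.$$
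The function $D$ is convex with $D(0)=0$. Every global minimizer has $\Delta(\hat\delta)\le0$, where $\hat\delta=\hat\theta-\theta^*$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$\Omega_{J^c}(\delta)-\Omega_J(\delta)\le\Omega(\theta^*+\delta)-\Omega(\theta^*)\le\Omega(\delta),\qquad \Omega_J(\delta)\le\sqrt{k\|\delta\|_1}\wedge Ck^{3/4}\|\delta\|_2^{1/2}. \tag{A1}$$

For an integer $1\le d\le p+1$, let
$$T_d=\{v\in\mathbb R^{p+1}:\|v\|_2\le1,\ \|v\|_1\le\sqrt d\},\qquad w_d=d\log\{e(p+1)/d\}.$$
Split $v\in T_d$ into blocks of $d$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most 2. Taking a symmetric $1/2$-net of each $d$-dimensional coordinate sphere therefore gives a set $\mathcal N_d$ of unit vectors with
$$T_d\subset4\operatorname{conv}\mathcal N_d,\qquad \log|\mathcal N_d|\le Cw_d.$$

**Lemma 1.** *Assume (C1) and (C2). For $R,x>0$, with probability at least $1-e^{-x}$,*
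$$\sup_{v\in RT_d}|D_m(v)-ED_m(v)|\le CR\sqrt{(w_d+x)/n}.$$
*Also, $c\|v\|_2^2\le ED_m(v)\le C\|v\|_2^2$ for $\|v\|_2\le1$.*

**Proof.** Let $S$ be the supremum and let $\sigma_i$ be independent random signs. The summands of $D_m$ are 1-Lipschitz functions of $U_i^{\rm T}v$ that vanish at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $s>0$,
$$Ee^{snS}\le E\exp\Big(4s\sup_{v\in RT_d}\Big|\sum_i\sigma_iU_i^{\rm T}v\Big|\Big)\le|\mathcal N_d|\,e^{Cs^2R^2n}.$$
Markov's inequality proves the first claim.

Given $Z$, the expected increase in check loss from a shift $t$ is $\int_0^t\{F(s)-F(0)\}\,ds$, where $F$ is the conditional distribution function of the residual. This lies between $(|t|\wedge\kappa^{-1})^2/(2\kappa)$ and $\kappa t^2/2$. By (C1) and the Paley–Zygmund inequality, $\Pr(|U^{\rm T}v|\ge c\|v\|_2)\ge c$. The second claim follows. $\square$

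**Lemma 2.** *Assume (C1)–(C3) and fix $r_0\in(0,1]$. There is $\eta>0$, depending also on $r_0$, such that the following hold with probability at least $1-C/n$.*

*(i) $\|\mathbf Uv\|_2\le C(\sqrt n\|v\|_2+\sqrt\ell\|v\|_1)$ for all $v$.*

*(ii) For all $\|\delta\|_2\le1$,*
$$c\|\delta\|_2^2-Ca_n(\|\delta\|_1+a_n)\le D(\delta)\le C\|\delta\|_2^2+Ca_n(\|\delta\|_1+a_n).$$

*(iii) $D(\delta)\ge cr_0\|\delta\|_2$ whenever $\|\delta\|_2\ge r_0$ and $\|\delta\|_1\le\sqrt{\eta N}\|\delta\|_2$.*

*(iv) $N^{3/2}\Lambda_n^2\ge c$.*

The constants $c_0$ and the $C$ in the probability may depend on $r_0$. We use only two values of $r_0$, both determined by $\kappa$ and the levels.

**Proof.** For $\eta\in(0,1]$ with $\eta N\ge1$, take $d=\min\{\lceil\eta N\rceil,p+1\}$. Since $\log(p/n)\le\ell$, we have $w_d\le C\eta\log(e/\eta)\,n$.

For (i), take $\eta=1$. A fixed unit vector satisfies $\Pr\{\|\mathbf Uv\|_2^2>C(n+x)\}\le e^{-x}$ by sub-Gaussianity. A union bound over $\mathcal N_d$ gives $\|\mathbf Uv\|_2\le C\sqrt n$ on $T_d$. Rescaling gives (i).

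For (ii), apply Lemma 1 with $d=1$ and $x=3\log(pn)$ at the radii $R=2^sa_n$, $0\le s\le C\log(pn)$. Then sum over $m$.

For (iii), apply Lemma 1 with $R=r_0$ and $x=\eta n$. On the part of the cone where $\|\delta\|_2=r_0$, it gives
$$D(\delta)\ge cr_0^2-Cr_0\sqrt{\eta\log(e/\eta)}.$$
Choose $\eta$ small, and extend the bound outward by convexity.

For (iv), note that $\Pr\{e_i<1/(8\kappa)\}\le1/4$. With probability at least $1-e^{-cn}$, at least half of the $e_i$ are at least $1/(8\kappa)$. Take $r=\lceil n/2\rceil$ in (3). $\square$

We record two consequences of (ii). The intercepts and the groups in $J$ contribute at most $C\sqrt k\|\delta\|_2$ to $\|\delta\|_1$. For the other groups, use $\lambda^{2/3}x\le\lambda x^{1/2}+x^2$ for $x\ge0$. If $\lambda\ge Ca_n^{3/2}$ with $C$ large, we obtain
$$D(\delta)+\lambda\Omega_{J^c}(\delta)\ge c\|\delta\|_2^2-Cka_n^2\qquad(\|\delta\|_2\le1). \tag{A2}$$
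If $\delta$ has no nonzero slope outside $J$, then for a constant $C_1$,
$$D(\delta)\le C_1\|\delta\|_2^2+Cka_n^2\qquad(\|\delta\|_2\le1). \tag{A3}$$

**Lemma 3.** *Suppose Lemma 2(i) holds, $B>0$, $k\le cBN$, and $t=\|\delta\|_1>\sqrt{BN}\|\delta\|_2$. Then, with constants that do not depend on $B$,*
$$\Omega(\theta^*+\delta)-\Omega(\theta^*)\ge c\sqrt{BNt},\qquad \mathbf U\delta_m\in C(1+B^{-1/2})\,t\,\mathcal K\quad\text{for all }m.$$

**Proof.** The intercepts and the groups in $J$ contribute at most $\sqrt{M(k+1)}\|\delta\|_2\le t/2$ to $t$. By Hölder's inequality,
$$t/2\le\sum_{j\in J^c}|\delta|_j\le\Omega_{J^c}(\delta)^{2/3}(M\|\delta\|_2^2)^{1/3}.$$
Hence $\Omega_{J^c}(\delta)\ge c\sqrt{BNt}$, and (A1) gives the first claim. The second follows from Lemma 2(i) and $\|\mathbf U\delta_m\|_\infty\le t$. $\square$

The next lemma bounds the loss that a perturbation of the fitted values can save. The one after it bounds the penalty needed to produce that perturbation.

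**Lemma 4.** *For $t>0$ and $u\in t\mathcal K$, $\ \sum_i\min(e_i,|u_i|)\le6n\Lambda_n\sqrt{Nt}$.*

**Proof.** Put $G=n\sqrt N\Lambda_n$, which we may assume is positive. By (3),
$$e_{(r)}\le G^2(r^{-2}+\ell^{-1/2}r^{-3/2}).$$
Hence $\sum_{r>s}e_{(r)}\le5G^2/\phi(s+1)$ for every integer $s\ge0$. Any $s$ coordinates of $u$ have absolute sum at most $t\phi(s)$. Take the largest $s$ with $\phi(s)\le G/\sqrt t$. Use $|u_i|$ for the $s$ largest residuals and $e_i$ for the rest. The total is at most $6G\sqrt t$. $\square$

**Lemma 5.** *Assume (C1), (C3) and (C4). With probability at least $1-C/n$, every $u\in t\mathcal K$, $t>0$, can be written as $u=\mathbf Zg$ with $\sum_j|g_j|^{1/2}\le C\sqrt{Nt}$.*

**Proof.** We first show that $c\mathcal K$ lies in the absolute convex hull of the columns $\mathbf Z_j$. This follows Litvak et al. (2005), with the blocking argument of Montgomery-Smith (1990). Let $h(v)=\sup_{u\in\mathcal K}u^{\rm T}v$. This is a norm, and $h(v)\ge\|v\|_2$.

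Fix $v\in\mathbb R^n$ and a set $B$ of rows. The variable $X=\sum_{i\in B}Z_{ij}v_i$ has mean zero, $EX^2\ge\|v_B\|_2^2/\kappa$ and $EX^4\le3\|v_B\|_2^4$. Hölder's inequality gives $EX_+=E|X|/2\ge c\|v_B\|_2$. By the Paley–Zygmund inequality,
$$\Pr(X\ge c_1\|v_B\|_2)\ge c_1$$
for a constant $c_1\in(0,1)$.

Put $\beta=1/\{2\log(1/c_1)\}$ and $d=\max\{1,\lfloor\beta\ell\rfloor\}$. Order the coordinates of $v$ by decreasing magnitude and deal them cyclically into blocks $B_1,\dots,B_d$. Let $v'$ consist of all but the $d$ largest coordinates. The sum $\sum_s\|v_{B_s}\|_2$ is at least $\|v-v'\|_1$. It is also at least $\sqrt d\|v'\|_2$, because $d\|v_{B_s}\|_2^2\ge\|v'\|_2^2$ for each $s$. Thus
$$h(v)\le\|v-v'\|_1+\sqrt\ell\|v'\|_2\le C\sum_s\|v_{B_s}\|_2.$$
The blocks are independent and $c_1^d\ge c_1e^{-\ell/2}$, so
$$\Pr\{\mathbf Z_j^{\rm T}v\ge c_2h(v)\}\ge\pi:=c_1e^{-\ell/2}.$$

By (C4) and Chernoff's inequality, at least $p\pi/4$ columns satisfy this inequality, except with probability $e^{-p\pi/16}$. Take a $\zeta$-net of $\{h=1\}$ in the norm $h$, with $\zeta=c\sqrt{\pi/\ell}$ and $c$ small. It has at most $(3/\zeta)^n\le e^{Cn\ell}$ points. Since $p\pi\ge c\sqrt{pn}$ and $p\ge C_0n$, the statement holds at all net points except with probability $e^{-n}$.

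Lemma 2(i) gives $\|\mathbf Z\|_{\rm op}^2\le Cp\ell$. Moving from a net point by at most $\zeta$ therefore changes fewer than $p\pi/4$ of the products $\mathbf Z_j^{\rm T}v$ by more than $c_2/2$. Hence $\max_j|\mathbf Z_j^{\rm T}v|\ge c_2h(v)/2$ for all $v$. By separation, every $u\in\mathcal K$ equals $\mathbf Zg$ for some $g$ with $\|g\|_1\le C_2$.

We now make the representation sparse by Maurey's sampling argument (Pisier, 1981). Hold $\mathbf Z$ fixed and write $u=EX$, where the random vector $X$ takes values among $0$ and $\pm C_2\mathbf Z_j$. Let $\bar X$ be the mean of $N'=\lceil64C_2^2N\rceil$ independent copies. The inequalities of Markov and Hoeffding give
$$\Pr(\|\bar X-u\|_2>\sqrt\ell/4)\le1/4,\qquad \Pr(\|\bar X-u\|_\infty>1/4)\le2ne^{-2N}<1/2.$$
So there is $g^{(0)}$ with at most $N'$ nonzero entries, $\|g^{(0)}\|_1\le C_2$ and $u-\mathbf Zg^{(0)}\in\mathcal K/4$.

Apply the same step to four times the remainder, and continue. This gives $u=\mathbf Zg$ with $g=\sum_{s\ge0}4^{-s}g^{(s)}$, and
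$$\sum_j|g_j|^{1/2}\le\sum_{s\ge0}2^{-s}\sqrt{N'C_2}\le C\sqrt N.$$
Rescale by $t$. $\square$

### Proof of the theorems

We work on the events of Lemma 2 and, under (C4), of Lemma 5.

**Proof of Theorem 1.** Take $r_0=1$. We first show that $\Delta(\delta)>0$ whenever $R=\|\delta\|_2>1$. Put $t=\|\delta\|_1$.

If $t\le\sqrt{\eta N}R$, then Lemma 2(iii) and (A1) give
$$\Delta(\delta)\ge cR-C\lambda k^{3/4}R^{1/2}>0.$$

Otherwise, apply Lemma 3 with $B=\eta$. The inequality $\rho_m(\epsilon-u)-\rho_m(\epsilon)\ge-\min(|\epsilon|,|u|)$ and Lemma 4 give
$$\Delta(\delta)\ge(c\lambda-C\Lambda_n)\sqrt{Nt}>0.$$
This second case cannot occur if $\delta$ has at most $\eta N$ nonzero entries. That covers $p\le cn$ and the restricted minimization, and $\Lambda_n$ is used nowhere else.

Thus $\|\hat\delta\|_2\le1$. Obtain $\theta'$ from $\theta^*$ by deleting the groups with $b_j\le\lambda^{2/3}$. Then $\|\theta'-\theta^*\|_2^2\le H(\lambda)\le1$. Each remaining active group satisfies $|\hat\theta|_j^{1/2}\ge b_j^{1/2}-|\hat\delta|_j/b_j^{1/2}$. Combining $L_n(\hat\theta)\le L_n(\theta')$ with (A2) and (A3) gives
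$$c\|\hat\delta\|_2^2\le Cka_n^2+C_1H(\lambda)+CH(\lambda)^{1/2}\|\hat\delta\|_2.$$
The result follows. $\square$

**Proof of Theorem 2.** Let $r$ attain the maximum in (3), and put $y=e_{(r)}$ and $t=ry/\phi(r)$. By (3), and since $\phi(r)\le\sqrt{n\ell}$,
$$n\Lambda_n\sqrt{Nt}=ry,\qquad ry/n\ge N^{3/2}\Lambda_n^2.$$

For each of the $r$ observations with the largest $e_i$, choose a level $m$ with $|\epsilon_{mi}|=e_i$ and set $u_{mi}=y\operatorname{sign}(\epsilon_{mi})$. Set all other $u_{mi}$ to zero. Then $u_m\in t\mathcal K$ for each $m$. Adding $u_m$ to the fitted values at each level lowers the total loss by at least $\min(\tau_1,1-\tau_M)\,ry$. By Lemma 5 and (A1), this can be done at a penalty cost of at most $Cn\lambda\sqrt{Nt}=C(\lambda/\Lambda_n)ry$. For $\lambda\le c\Lambda_n$ with $c$ small, we conclude that
$$\Delta(\hat\delta)\le-cN^{3/2}\Lambda_n^2. \tag{A4}$$

Put $R=\|\hat\delta\|_2$ and $\hat t=\|\hat\delta\|_1$. Suppose $\hat t>\sqrt{BN}R$ for some $B\ge1$. By Lemma 3,
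$$\Omega(\hat\theta)\ge\Omega(\theta^*)+c\sqrt{BN\hat t}\quad\text{and}\quad \mathbf U\hat\delta_m\in C\hat t\,\mathcal K.$$
Lemma 5 then gives an array with the same fitted values and penalty sum at most $\Omega(\theta^*)+C\sqrt{N\hat t}$. For a large constant $B$ this contradicts global optimality. Hence $\hat t\le C\sqrt NR$.

Lemma 2(i) now gives $\|\mathbf U\hat\delta_m\|_2\le C\sqrt nR$, so $|D(\hat\delta)|\le CR$. By (A1) and (A4),
$$cN^{3/2}\Lambda_n^2\le CR+C\lambda k^{3/4}R^{1/2}\le CR+C\lambda^2k^{3/2}.$$
Since $\lambda\le\Lambda_n$ and $k\le c_0N$, the last term can be absorbed on the left. This proves $R\ge cN^{3/2}\Lambda_n^2$. By Lemma 2(iv), $R\ge r_0$ for a constant $r_0\in(0,1]$.

Lemma 2(iii) has not been used so far, and we apply it with this $r_0$. If $\hat\theta$ selected at most $cN$ covariates, with $c$ small, then $\hat\delta$ would have at most $\eta N$ nonzero entries. This would give
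$$\Delta(\hat\delta)\ge cr_0R-C\lambda k^{3/4}R^{1/2}>0,$$
because $\lambda^2k^{3/2}\le c_0^{3/2}N^{3/2}\Lambda_n^2\le Cc_0^{3/2}R$. That contradicts (A4). $\square$

**Proof of Theorem 3.** If $\lambda\le c\Lambda_n$, apply Theorem 2. If $c\Lambda_n<\lambda<Ca_n^{3/2}$, then $H(\Lambda_n)\le Cka_n^2$ and the claim is trivial. It is also trivial if $\|\hat\delta\|_2>1$. In the remaining case, (A2) applies and $H(\lambda)\ge cH(\Lambda_n)$.

By continuity, choose $\lambda'\in(0,\lambda]$ with $H(\lambda')=\min\{1,H(\lambda)\}$. For $j\in J$, put
$$v_j=\lambda'/\sqrt{b_j},\qquad h_j=\min(b_j,v_j),\qquad x_j=|\hat\delta|_j,\qquad \hat b_j=|\hat\theta|_j.$$
Then $\sum_jh_j^2=H(\lambda')\le1$.

For $0\le s_j\le h_j$, compare $\hat\theta$ with the array obtained by scaling group $j$ of $\theta^*$ to size $b_j-s_j$. By (A2) and (A3),
$$\lambda\sum_{j\in J}\big(\sqrt{\hat b_j}-\sqrt{b_j-s_j}\big)\le C_1\sum_{j\in J}s_j^2+Cka_n^2.$$
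The right side is nonnegative, so the inequality remains true with $\lambda'$ in place of $\lambda$.

Let $A=C_1+1$, and note that $(b_j\hat b_j)^{1/2}\ge(b_j-x_j)_+$. If $v_j\ge Ab_j$, take $s_j=b_j=h_j$. Then
$$\lambda'\sqrt{\hat b_j}-C_1s_j^2\ge h_j^2-Ah_jx_j.$$
Otherwise $h_j\le v_j\le Ah_j$, and we take $s_j=h_j/(4A)$. Since $\sqrt{b_j-s_j}\le(b_j-s_j/2)/\sqrt{b_j}$,
$$\lambda'\big(\sqrt{\hat b_j}-\sqrt{b_j-s_j}\big)-C_1s_j^2\ge v_j(s_j/2-x_j)-C_1s_j^2\ge\frac{h_j^2}{16A}-Ah_jx_j.$$
Summing over $j$ gives
$$cH(\lambda')\le CH(\lambda')^{1/2}\|\hat\delta\|_2+Cka_n^2,$$
which implies the theorem. $\square$

**Proof of Theorem 4.** Consider the objective of Step 1, divided by $n$ and centered at $\theta^*$. For $C_L$ large, Lemma 2(ii) shows that it is at least $c\|\delta\|_2^2-Cka_n^2$ on the unit ball. By convexity, its minimizer has squared error at most $Cka_n^2$.

Thresholding changes each active group by at most $a_n$ and does not increase the error in the others. It leaves at most $Ck$ groups. Thus $\delta^{(0)}=\theta^{(0)}-\theta^*$ has at most $Ck$ nonzero groups and $\|\delta^{(0)}\|_2^2\le Cka_n^2$. Lemma 2(ii) and (A1) give
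$$\Delta(\delta^{(0)})\le Cka_n^2+C\lambda ka_n^{1/2}\le Ck\lambda^{4/3}.$$
On the other hand, (A1), (A2) and Young's inequality give
$$\Delta(\delta)\ge c\|\delta\|_2^2-Ck\lambda^{4/3}\qquad(\|\delta\|_2\le1). \tag{A5}$$

Up to an additive constant, Step 2 minimizes a convex function that majorizes $L_n$ and equals it at $\theta^{(s)}$. Hence $L_n\le L_n(\theta^{(s)})$ on the whole segment from $\theta^{(s)}$ to $\theta^{(s+1)}$. The path joining the iterates therefore has $\Delta\le Ck\lambda^{4/3}$ throughout. Since $k\lambda^{4/3}$ is small, (A5) prevents the path from reaching $\|\delta\|_2=1$. Applying (A5) at each iterate finishes the proof. $\square$

**Proof of Theorem 5.** Constants may now depend on the fixed law and on $\nu$. We have $\ell\asymp\log n$ and $a_n^2\asymp\ell/n$.

*Order statistics.* Let $q(u)=\inf\{y:\Pr(e_1>y)\le u\}$. The difference $e_1-|Y_1|$ is bounded. So the three tail conditions are equivalent, as $u\to0$, to
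$$\text{(a) } q(u)=o\Big\{\frac{u^{-3}}{\log(1/u)}\Big\},\qquad \text{(b) } q(u)=O\Big\{\frac{u^{-2}}{\log(1/u)}\Big\},\qquad \text{(c) } q(u)=O(u^{-3/2}).$$
The added effect in (c) does not change the residuals.

Write $e_{(r)}=q(V_{(r)})$, where $V_{(1)}\le\dots\le V_{(n)}$ are uniform order statistics. By Daniels (1945), for $\zeta\in(0,1)$, the probability that $V_{(r)}\ge\zeta r/n$ for all $r$ equals $1-\zeta$. On that event $e_{(r)}\le q(\zeta r/n)$ for all $r$. We bound $r\phi(r)e_{(r)}$ there in each case.

- Under (a), it is $o(n^3/\log n)$ uniformly for $r\le\sqrt n$, and $O(n^{5/2})$ for $r>\sqrt n$. So $\Lambda_n=o_p(1)$.
- Under (b), it is $O(n^2/\log n)$ for $r\le\sqrt n$, and $O(\ell^{1/2}n^{7/4})$ for $r>\sqrt n$. So $\Lambda_n=O_p(n^{-1/2})$.
- Under (c), it is $O(\ell^{1/2}n^{3/2})$ for all $r$. So $\Lambda_n=O_p(a_n^{3/2})$.

Conversely, suppose (a) or (b) fails along a sequence $u\to0$. Take $n=\lceil1/u\rceil$. With probability at least $1-e^{-1}$ we have $e_{(1)}\ge q(u)$, and then $\Lambda_n^2\ge\ell q(u)/n^3$. Along this subsequence, the lower bound stays away from zero if (a) fails. It is of larger order than $1/n$ if (b) fails.

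If (c) fails along $u\to0$, take $n=\lceil u^{-1}\log(1/u)\rceil$ and $r=\lfloor nu/2\rfloor\asymp\ell$. With probability tending to one, $e_{(r)}\ge q(u)$, and so
$$\Lambda_n^2\ge c(\ell/n)^3q(u)\ge ca_n^3\,u^{3/2}q(u).$$
Thus $\Lambda_n\ge\omega_na_n^{3/2}$ with probability tending to one along the subsequence, for some deterministic $\omega_n\to\infty$.

*Parts (a) and (c).* Sufficiency follows from Theorem 1, at $\lambda=C\Lambda_n+n^{-1/2}$ for (a) and at $\lambda=C\max\{\Lambda_n,a_n^{3/2}\}$ for (c). Necessity in (a) follows from Theorem 3, since the $b_j$ are fixed.

For necessity in (c), reduce $\omega_n$ so that $\omega_n^{2/3}a_n\to0$, and choose $\beta_n=\omega_n^{2/3}a_n/M$. Then $H(\Lambda_n)\ge\omega_n^{4/3}a_n^2$ on the event above. Theorem 3 shows that $\mathcal E_n/a_n\to\infty$ in probability along the subsequence.

*Selection.* We claim that the following holds with probability tending to one:
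$$\text{if }\varrho\ge a_n,\ \ \|\hat\delta\|_2\le\varrho\ \text{ and }\ \lambda\ge C\varrho^{3/2},\ \text{ then }\hat\theta\text{ selects no covariate outside }J. \tag{A6}$$
Obtain $\delta^\circ$ from $\hat\delta$ by deleting the slopes outside $J$. Then $|U_i^{\rm T}\delta^\circ_m|\le C\varrho$. A subgradient of $D_m$ at $\delta^\circ_m$ has coordinates
$$\frac1n\sum_iU_{ij}\{I(\epsilon_{mi}<U_i^{\rm T}\delta_m^\circ)-\tau_m\}.$$
At $\delta_m^\circ=0$, these are all at most $Ca_n$ in absolute value, by Hoeffding's inequality. They differ from those values by at most $n^{-1}\#\{i:|\epsilon_{mi}|\le C\varrho\}$. By (C2) and the Dvoretzky–Kiefer–Wolfowitz inequality, this is at most $C\varrho$, uniformly in $\varrho\ge a_n$.

The deletion therefore raises $D$ by at most $C\varrho\sum_{j\in J^c}|\hat\delta|_j$. It lowers $\lambda\Omega$ by at least $c\lambda\varrho^{-1/2}\sum_{j\in J^c}|\hat\delta|_j$. This proves (A6).

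Under (a), at $\lambda=C\Lambda_n+n^{-1/2}$, Theorem 1 allows $\varrho=C(a_n+\lambda)$, and $\lambda/\varrho^{3/2}\to\infty$ in probability. So (A6) applies. Consistency shows that all of $J$ is selected.

*Part (b).* Restrict $\delta$ to the intercepts and the groups in $J$. Lemma 1 with $p=k$ shows that, with probability at least $1-Me^{-x}$,
$$\sup_{\|\delta\|_2\le R/\sqrt n}n|D(\delta)-ED(\delta)|\le CR\sqrt{1+x}. \tag{A7}$$
For $R$ large relative to $x$, Lemma 1 and convexity give $D(\delta)\ge cR\|\delta\|_2/\sqrt n$ whenever $\|\delta\|_2\ge R/\sqrt n$. The penalty term in $\Delta(\delta)$ is at least $-C\lambda\|\delta\|_2$, because the $b_j$ are fixed. Under (b), we have $\lambda=O_p(n^{-1/2})$ and the selected set is $J$. Taking $x$ and then $R$ large gives $\|\hat\delta\|_2=O_p(n^{-1/2})$.

Finally, suppose (b) fails. Fix $R$, and work along the subsequence above, on the event $e_{(1)}\ge q(u)$. Suppose that for some $\lambda$ a global minimizer has $\|\hat\delta\|_2\le R/\sqrt n$. Theorem 2 forces $\lambda>c\Lambda_n$, so $\sqrt n\lambda\to\infty$. By (A6) with $\varrho=a_n$, no covariate outside $J$ is selected.

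Scale down one active group of $\hat\theta$ so that its size falls by $n^{-1/2}$. This lowers the penalty in $L_n$ by at least $c\sqrt n\lambda\to\infty$. By (A7) and Lemma 1, it changes the loss by $O_p(1)$, uniformly over such $\hat\theta$. With probability tending to one this contradicts optimality.

Hence $\Pr(\mathcal E_n<R/\sqrt n)\le e^{-1}+o(1)$ along the subsequence, for every $R$. So $\mathcal E_n$ is not $O_p(n^{-1/2})$. $\square$
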